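\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\vd}{\mathbf{v}_{\mathrm d}}
\newcommand{\ad}{\mathbf{a}_{\mathrm d}}
\newcommand{\bwd}{\bm{\omega}_{\mathrm d}}

\title{\textbf{A Short Proof of the Mirtaba--Cohen Tracking Estimate for Quadrotors via the Chordal Attitude Error}}
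\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadrotor can follow a velocity field only by turning its thrust axis, so its velocity and attitude errors are coupled. For the model with angular velocity as an input, Mirtaba and Cohen designed a geometric controller that cancels this coupling. They proved that, for a smooth field, the errors decay exponentially for as long as the solution exists, provided that the desired acceleration is initially nonzero and a Lyapunov function starts below a level $\rho<2$. We give a shorter proof with the same hypotheses and constants. The attitude error is measured by the chord between the actual and desired thrust directions. Up to terms orthogonal to this chord, the closed loop is then the ordinary backstepping error system in Euclidean space, and no auxiliary lemma is needed. We also prove the companion estimate for dynamic extension. For fields satisfying a robust barrier condition and safe initial states, one further inequality gives the safety theorems for both controllers under weaker gain conditions.
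\end{abstract}

\section{Introduction}
The attitude of a quadrotor acts on its center of mass through a single unit vector, the thrust direction. Instead of controlling the full rotation matrix \cite{Lee}, one may therefore steer this vector on the sphere, typically with a cross-product feedback and a feedforward term \cite{Pucci}. Until the thrust is aligned, the misalignment disturbs the velocity, and a convergence proof has to account for it.

Backstepping \cite{KKK} deals with such a disturbance by making the coupling skew-symmetric, so that it drops out of a quadratic Lyapunov function. This is straightforward when the thrust magnitude is made a state, because the thrust vector can then be moved freely in $\R^3\setminus\{\mathbf 0\}$ \cite{Falconi}. On the sphere only tangential motion is available, and the cancellation takes more work. Leomanni et al.\ \cite{Leomanni} achieve it with a correction to the angular velocity and a Lyapunov function that is unbounded at the antipode.

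Explicit convergence rates matter for safety. A control barrier function (CBF) for a simple model can be combined with a tracking certificate to constrain the full system \cite{Molnar,CohenROM}; de Sa and Ames \cite{deSa} carry this out for a class of quadrotor-like mechanical systems. Mirtaba and Cohen \cite{MC} supply such certificates for two quadrotor controllers, one using dynamic extension and one designed on the sphere. Their central result, \cite[Thm.~2]{MC}, is an exponential estimate for the latter. Its proof, the only earlier one we know for this controller, factors the cross-product attitude error out of the Lyapunov derivative. That requires a separate lemma, which reconstructs the difference of two unit vectors from their cross product.

Here we keep the difference, or \emph{chord}, as the error. The chord is orthogonal to the sum of the two vectors, and the only effect of the spherical constraint is to push it along that sum. This note 1) records the elementary estimate for dynamic extension, valid while the thrust is positive; 2) proves \cite[Thm.~2]{MC}, under its original conditions on the initial state, by reducing it to a computation of the same form; and 3) derives both safety theorems of \cite{MC} together, with less restrictive gains. As in \cite{MC}, angular velocity is an input, and all conclusions concern the maximal interval of existence.

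The contribution is the reduction in 2). The controllers and Lyapunov functions are those of \cite{MC}, as is the argument for 1), and 3) adapts the proof of \cite[Thm.~2]{CohenROM}. The underlying geometry is classical. For instance, the chordal form of the attitude potential is noted in \cite{Leomanni}, and the directions of the sum and difference of two unit vectors serve as orthogonal coordinates in \cite{Pereira}.

\section{Preliminaries and Problem Formulation}
We write $\|\cdot\|$ for the Euclidean norm and $S^2$ for the unit sphere in $\R^3$. Besides the existence of unique maximal solutions of smooth differential equations, we use two standard facts. The first is the expansion
\begin{equation}\label{eq:triple}
(\ba\times\bb)\times\bc=(\ba\T\bc)\,\bb-(\bb\T\bc)\,\ba .
\end{equation}
The second is that $\dot y\le-ky$ implies $y(t)\le e^{-k(t-t_0)}y(t_0)$ for $t\ge t_0$, because $e^{kt}y$ is nonincreasing.

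\subsection{Reduced Attitude Model}
Let $\bp,\bv\in\R^3$ be the position and velocity, let $\bR_1,\bR_2,\bR_3$ be the right-handed orthonormal body axes, and let $\br\coloneqq\bR_3\in S^2$ be the thrust direction. With mass $m>0$ and gravity vector $\bg$, the model is
\begin{equation}\label{eq:model}
\dot\bp=\bv,\qquad \dot\bv=\tfrac{T}{m}\br+\bg,\qquad \dot\br=\bw\times\br .
\end{equation}
The inputs are the thrust $T$ and the angular velocity $\bw=\sum_j\omega_j\bR_j$, written in the inertial frame. Since $\bw\times\br=\omega_2\bR_1-\omega_1\bR_2$, this is the system \cite[Eq.~(5)]{MC}.

\subsection{Problem Formulation}
Throughout, $\vd(\bp,t)$ is a smooth vector field and $k_1,k_2,\sigma$ are positive constants. The velocity error and the desired acceleration are
\begin{equation*}
\be_1\coloneqq\bv-\vd,\qquad \ad\coloneqq\dot{\bv}_{\mathrm d}-\bg-\tfrac{k_1}{2}\be_1,
\end{equation*}
where $\dot{\bv}_{\mathrm d}=\partial_t\vd+(\partial_{\bp}\vd)\bv$. Both are smooth functions of $(\bp,\bv,t)$, and \eqref{eq:model} gives
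\begin{equation}\label{eq:e1}
\dot\be_1=-\tfrac{k_1}{2}\be_1+\big(\tfrac{T}{m}\br-\ad\big).
\end{equation}
Each controller below has a second error $\be_2$, which measures the mismatch in parentheses. We seek an exponential bound on $\be\coloneqq(\be_1,\be_2)$, and then conditions that keep $\bp$ in a prescribed set. We denote by $I=[t_0,\tau_{\max})$ the maximal interval of existence of the solution in the open set where the controller is defined. Neither \cite{MC} nor this note asserts that $\tau_{\max}=\infty$.

\section{Vector Field Tracking}
We treat dynamic extension first because it displays the pattern to be recovered on the sphere. The two subsections are logically independent.

\subsection{Dynamic Extension}
Regard $T>0$ as a state and set $\be_2\coloneqq\frac{T}{m}\br-\ad$. The controller \cite[Eq.~(16)]{MC} is the unique $(\dot T,\omega_1,\omega_2)$ with
\begin{equation}\label{eq:de}
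\tfrac{\dot T}{m}\br+\tfrac{T}{m}(\omega_2\bR_1-\omega_1\bR_2)
=\dot{\ba}_{\mathrm d}-\sigma\be_1-\tfrac{k_2}{2}\be_2 .
\end{equation}
The resulting closed loop is smooth on $\{T>0\}$.

\begin{theorem}[{\cite[Thm.~1]{MC}}]\label{th:de}
If $T(t_0)>0$, the solution of \eqref{eq:model}, \eqref{eq:de} satisfies, for all $t\in I$,
\begin{equation*}
\|\be(t)\|\le\max\big\{\sqrt\sigma,\tfrac1{\sqrt\sigma}\big\}\|\be(t_0)\|\,
e^{-\frac12\min\{k_1,k_2\}(t-t_0)} .
\end{equation*}
\end{theorem}

\begin{proof}
The left side of \eqref{eq:de} is the derivative of $\frac Tm\br$, so
\begin{equation}\label{eq:skew}
\dot\be_1=-\tfrac{k_1}{2}\be_1+\be_2,\qquad
\dot\be_2=-\sigma\be_1-\tfrac{k_2}{2}\be_2 .
\end{equation}
Put $V_1\coloneqq\frac12\|\be_1\|^2$, $V_2\coloneqq\frac1{2\sigma}\|\be_2\|^2$ and $V\coloneqq V_1+V_2$. The cross terms in $\dot V$ cancel, leaving
\begin{equation}\label{eq:Vde}
\dot V=-k_1V_1-k_2V_2\le-\min\{k_1,k_2\}V .
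\end{equation}
The claim follows because $\frac12\|\be\|^2=V_1+\sigma V_2$ lies between $\min\{1,\sigma\}V$ and $\max\{1,\sigma\}V$.
\end{proof}

\subsection{Geometric Controller}
Now $T$ is an input again. Where $\ad\ne\mathbf 0$, set
\begin{gather*}
\gamma\coloneqq\|\ad\|,\qquad \bd\coloneqq\ad/\gamma,\qquad \beta\coloneqq1+\br\T\bd,\\
\be_2\coloneqq\br\times\bd,\qquad \bwd\coloneqq\bd\times\dot\bd .
\end{gather*}
Thus $\bd$ is the desired thrust direction, called $\bR_{3\mathrm d}$ in \cite{MC}. The controller \cite[Eq.~(27)]{MC} is
\begin{equation}\label{eq:geo}
T=m\gamma,\qquad
\bw=\bwd+k_2\be_2-\frac{\gamma}{\sigma\beta}(\br+\bd)\times\be_1 .
\end{equation}
Here $\dot\bd$ is computed from $\dot\bp=\bv$ and $\dot\bv=\gamma\br+\bg$, so the closed loop is smooth on $\{\gamma>0,\ \beta>0\}$. We come to the main theorem.

\begin{theorem}[{\cite[Thm.~2]{MC}}]\label{th:geo}
Let $\rho\in(0,2)$, and suppose that at time $t_0$
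\begin{equation}\label{eq:init}
\ad\ne\mathbf 0,\qquad \tfrac1{2\sigma}\|\be_1\|^2+1-\br\T\bd<\rho .
\end{equation}
Then the solution of \eqref{eq:model}, \eqref{eq:geo} satisfies \eqref{eq:init} throughout $I$, and
\begin{equation}\label{eq:bound}
\|\be(t)\|\le\sqrt{\tfrac{c_2}{c_1}}\,\|\be(t_0)\|\,e^{-\frac k2(t-t_0)},\qquad t\in I,
\end{equation}
where $k\coloneqq\min\{k_1,(2-\rho)k_2\}$, $c_1\coloneqq\min\{\frac1{2\sigma},\frac12\}$ and $c_2\coloneqq\max\{\frac1{2\sigma},\frac1{2-\rho}\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:init}, $\gamma$ and $\beta$ are positive at $t_0$, so the solution is defined. The chord $\bz\coloneqq\br-\bd$ and the bisector $\bs\coloneqq\br+\bd$ are the diagonals of a rhombus with unit sides:
\begin{equation*}
\bz\perp\bs,\quad \be_2=\tfrac12\bz\times\bs,\quad
\beta=\bs\T\br=\tfrac12\|\bs\|^2=2-\tfrac12\|\bz\|^2 .
\end{equation*}
Hence the two feedback terms in \eqref{eq:geo} merge into one:
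\begin{equation*}
\bw=\bwd+\frac{\bs\times\bu}{\beta},\qquad
\bu\coloneqq-\tfrac{\gamma}{\sigma}\be_1-\tfrac{k_2\beta}{2}\bz .
\end{equation*}
Since $\bd$ is a unit vector, $\dot\bd=\bwd\times\bd$. So \eqref{eq:e1} and \eqref{eq:triple} give
\begin{equation}\label{eq:chord}
\dot\be_1=-\tfrac{k_1}{2}\be_1+\gamma\bz,\qquad
\dot\bz=\bu+\underbrace{\bwd\times\bz-\tfrac{\bu\T\br}{\beta}\,\bs}_{\perp\,\bz} .
\end{equation}
Put $V_1\coloneqq\frac1{2\sigma}\|\be_1\|^2$ and $V_2\coloneqq\frac12\|\bz\|^2$, so that $V\coloneqq V_1+V_2$ is the quantity bounded in \eqref{eq:init}. Then
\begin{equation}\label{eq:Vgeo}
\dot V=-k_1V_1+\tfrac\gamma\sigma\be_1\T\bz+\bz\T\bu=-k_1V_1-k_2\beta V_2\le0 .
\end{equation}
Thus $V<\rho$ on $I$, whence $\beta=2-V_2\in(2-\rho,2]$ and $\dot V\le-kV$. Finally, $\|\be_2\|=\frac12\|\bz\|\|\bs\|$, so $\|\be\|^2=2\sigma V_1+\beta V_2$. This lies between $V/c_2$ and $V/c_1$, and \eqref{eq:bound} follows.
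\end{proof}

\begin{remark}
The second equation in \eqref{eq:chord} does not depend on the choice of $\bu$. As far as its length is concerned, the chord behaves as a fully actuated integrator $\dot\bz=\bu$ in $\R^3$. The controller \eqref{eq:geo} applies ordinary backstepping to this integrator, and \eqref{eq:chord} has the structure of \eqref{eq:skew}.

The proof in \cite{MC} reaches the same cancellation through $\be_2$. It rearranges scalar triple products to obtain $\dot V_2=\be_2\T(\bwd-\bw)$, proves a lemma expressing $\bz$ in terms of $\be_2$, transposes that identity to factor $\be_2$ out of $\dot V_1$, and converts $\|\be_2\|^2$ back into $V_2$ through the angle between $\br$ and $\bd$. In the chord variable these steps reduce to one use of \eqref{eq:triple} and the orthogonality $\bz\perp\bs$. The concluding sublevel-set and norm comparisons are as in \cite{MC}.
\end{remark}

\section{Safety-Critical Control}
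Let $h:\R^3\to\R$ be smooth, and let the constraint be $h(\bp)\ge0$. Following \cite{MC}, assume that for some $\alpha,\epsilon>0$ the field satisfies the robust CBF condition
\begin{equation}\label{eq:cbf}
\nabla h(\bp)\T\vd(\bp,t)\ge-\alpha h(\bp)+\tfrac1\epsilon\|\nabla h(\bp)\|^2
\end{equation}
for all $(\bp,t)$. For either controller, take $V=V_1+V_2$ from the corresponding proof, fix $\mu>0$, and set $B\coloneqq h-V/\mu$. By \eqref{eq:Vde}, \eqref{eq:Vgeo} and $\beta>2-\rho$, the solutions in Theorems \ref{th:de} and \ref{th:geo} satisfy
\begin{equation}\label{eq:common}
\|\be_1\|^2=2qV_1,\qquad \dot V\le-k_1V_1-\kappa V_2,
\end{equation}
where
\begin{equation*}
(q,\kappa)\coloneqq
\begin{cases}
(1,\ k_2)&\text{for the controller \eqref{eq:de}},\\
(\sigma,\ (2-\rho)k_2)&\text{for the controller \eqref{eq:geo}}.
\end{cases}
\end{equation*}
We can therefore treat both at once, completing the square as in \cite{CohenROM} while keeping the two decay rates separate.

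\begin{theorem}\label{th:safe}
Assume \eqref{eq:cbf} and the hypotheses of Theorem \ref{th:de} or of Theorem \ref{th:geo}, according to the controller used. If
\begin{equation}\label{eq:gains}
k_1\ge\alpha+\tfrac12\epsilon\mu q,\qquad \kappa\ge\alpha,
\end{equation}
and $B\ge0$ at time $t_0$, then $h(\bp(t))\ge B(t)\ge0$ for all $t\in I$.
\end{theorem}

\begin{proof}
From $\dot\bp=\vd+\be_1$ and \eqref{eq:cbf},
\begin{equation*}
\dot h+\alpha h\ge\tfrac1\epsilon\|\nabla h\|^2+\nabla h\T\be_1\ge-\tfrac\epsilon4\|\be_1\|^2 .
\end{equation*}
With \eqref{eq:common} and \eqref{eq:gains}, this gives
\begin{equation*}
\mu(\dot B+\alpha B)\ge\big(k_1-\alpha-\tfrac12\epsilon\mu q\big)V_1+(\kappa-\alpha)V_2\ge0 .
\end{equation*}
So $e^{\alpha t}B$ is nondecreasing and $B$ stays nonnegative. Also $h\ge B$, because $V\ge0$.
\end{proof}

\begin{remark}
Theorems 3 and 4 of \cite{MC} assume $k_1\ge\max\{2\alpha,\epsilon\mu q\}$ and $\kappa\ge\alpha$. Condition \eqref{eq:gains} replaces the maximum by the mean, so both results follow, including the forward invariance of $\{B\ge0\}$ under dynamic extension. The initial condition $B\ge0$ is stated in \cite[Thm.~4]{MC} and is used in the proof of \cite[Thm.~3]{MC}.
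\end{remark}

\section{Conclusion}
Written in terms of the chord between the actual and desired thrust directions, the geometric controller of Mirtaba and Cohen is Euclidean backstepping up to terms that do not change the chord's length. Their exponential estimate follows from this observation with its original hypotheses and constants, on the maximal interval of existence. The resulting dissipation inequality has the same form as that for dynamic extension, so a single safety argument serves both controllers.

\end{document}
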